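# What Does It Cost to Hide a Distance? Download–Leakage Trade-Offs in Private Counterfactual Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private counterfactual retrieval (PCR), a user finds the nearest of $M$ samples stored on non-colluding servers without revealing their own feature vector. The schemes of Meel et al. download about $M$ symbols per server and expose almost all $M$ distances. With features in $\{0,\dots,R\}$, each exposed distance leaks about $2\log R$ bits. We ask how many symbols it takes to expose fewer, as $R\to\infty$. First, we give a two-server scheme that leaks only $\ell$ distances' worth of information with $\binom M2-\binom{\ell+1}2$ symbols per server. Second, we prove that this number is exactly optimal, for every $0\le\ell\le M-2$, among schemes with affine masks and linear comparisons. Third, we allow polynomial masks, polynomial decoders and any number of servers, and show that removing a constant fraction of the leakage still requires total degree $\Omega(M^2)$. Finally, we find the least total degree for which the leakage stays bounded. It is $M-1$ for one feature, $3M-6$ for two features and $\binom M2$ for three or more.

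## 1 Introduction

A counterfactual explanation shows a rejected applicant a nearby feature vector that would have been accepted. Meel, Nomeir, Dissanayake, Dutta and Ulukus [1] introduced PCR so that the applicant can locate the nearest accepted sample with perfect privacy. The institution pays for this with information about its database. Baseline PCR reveals all $M$ distances, and Diff-PCR reveals their $M-1$ differences. Mask-PCR adds noise, which must be smaller than the gaps between the distances.

The experiments in [1] show that accuracy improves with the number of quantization levels. However, the leakage of the exact schemes then grows without bound. Diff-PCR hides one distance at no extra download, which raises a question: *what does it cost to hide the second, the third, and finally all of them?*

We answer this for schemes built from the ingredients of [1]: a fixed number of masked symbols, decoded by arithmetic and comparisons. The second distance costs no additional symbol. The third costs exactly $M-2$ symbols per server, the fourth costs $M-3$, and so on.

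**Related Works:** PCR [1–3] builds on private information retrieval [4] and its symmetric variant, SPIR [5]. The works [1–3] give schemes but no converse. Nearest neighbor search has also been studied with computational privacy [6], and finding a maximum with interactive secure computation [7].

Any converse on the download must restrict the schemes. Running SPIR on the table of answers to all $(R+1)^d$ possible queries reveals only the desired index, with a tiny download and a large upload. Generic non-interactive protocols [8, 9] also reveal only the index, but they act on binary digits, so their decoders grow with $R$. Our converses do not cover such protocols. Lower bounds are known for private simultaneous messages [10], decomposable encodings [11] and protocols over a black-box field [12]. They concern full privacy, and do not give a leakage trade-off for nearest neighbors. A converse that assumes polynomial decoding appears in [13], for a different problem.

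Several of our ingredients are known. Hiding a number $a$ as $\rho a+\mu$ is a standard device [14, 15], and a secret rescaling of the samples is suggested in [1]. Our dimension count uses the stress matrices of rigidity theory [16]. Bounding a degree by counting facets is familiar from algebraic decision trees [17].

**Our Contributions:**

- We propose Scale-PCR, a family of two-server schemes whose leakage ranges from $2(M-2)\log R+O(1)$ down to $O(1)$ (Theorem 1).
- We prove that every member of this family is optimal among comparison schemes, in the exact number of symbols (Theorem 2). The masks may have any distribution and the field may have any size.
- For the wider class of arithmetic schemes, we show that total degree $k$ hides at most $\sqrt{2k}+1$ distances in the worst case (Theorem 3).
- For the same class and every dimension, we determine the least total degree that gives bounded leakage (Theorem 4).

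Section 2 sets up the problem, and Section 3 presents Scale-PCR. Sections 4 and 5 prove the converses, and Section 6 concludes. All lemmas are proved in the appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. The $i$th unit vector is $\mathbf e_i$, and logarithms are binary. The set of pairs $e=(i,j)$ with $1\le i<j\le M$ is $E$. For $v\in\mathbb R^M$, the vector $\Delta v\in\mathbb R^E$ has entries $\Delta_ev=v_j-v_i$. Products $\circ$ and quotients of vectors are entrywise. Throughout, $M\ge3$ and $d$ are fixed and $R$ is large. Implied constants never depend on $R$.

## 2 Problem Formulation

We use the model of [1]. Each of $N$ non-colluding servers stores $\mathcal D=(y_1,\dots,y_M)$, where $y_i\in[0:R]^d$. The servers share secret randomness $Z'$ with a finite alphabet. The user holds $x\in[0:R]^d$ and wants the smallest index $\theta^*$ that minimizes $d_i(x)=\|y_i-x\|^2$. Server $n$ receives a query $Q_n$ and returns an answer $A_n$. The requirements and the leakage are

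$$
\begin{aligned}
&\text{[Decodability]} && \theta^*\text{ is determined by }(x,Q_{[N]},A_{[N]})\text{ for all }x\text{ and }\mathcal D,\\
&\text{[User Privacy]} && I(x,\theta^*;Q_n\mid\mathcal D)=0,\quad n\in[N],\\
&\text{[Database Leakage]} && \mathcal L=I(\mathcal D;Q_{[N]},A_{[N]}\mid x).
\end{aligned}
$$

A *prior* is any law under which $x$ and $\mathcal D$ are independent. Under the *uniform prior*, $x,y_1,\dots,y_M$ are independent and uniform on $[0:R]^d$.

**Definition 1 (Arithmetic scheme).** Fix integers $\delta_1,\dots,\delta_K\ge0$ and $T$, independent of $R$. A scheme is *arithmetic of degree* $k=\sum_a\delta_a$ if the following hold for each $R$.

1. The servers use $(\mathcal D,Z')$ in an arbitrary way to choose a *mask* $f=(f_1,\dots,f_K)$, where $f_a$ is an integer polynomial of degree at most $\delta_a$. The user recovers the integer vector $u=f(x)$.
2. The index $\theta^*$ is determined by the signs of $T$ public *tests* $P(x,u)$. These are real polynomials of degree at most $T$, whose coefficients may depend on $R$.

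As for the distances in [1], the field is thus large enough to represent $u$ without wrap-around. Condition 2 permits any decoder that performs a bounded number of arithmetic operations and comparisons. Our converses use only $\mathcal L\ge I(\mathcal D;u\mid x)$, so they hold however $u$ is delivered.

**Definition 2 (Comparison scheme).** A *comparison scheme of length* $k$ is an arithmetic scheme whose mask consists of $k$ affine functions, and whose tests are affine functions of $u$ alone. It is *oblivious* if
$$f(x)=\boldsymbol B\,\big(d_i(x)-\|x\|^2\big)_{i\in[M]}+b,$$
where $(\boldsymbol B,b)$ depends only on $Z'$.

Baseline PCR and Diff-PCR are oblivious comparison schemes. Mask-PCR is a comparison scheme whenever it decodes for all $x$.

Two servers can deliver any affine mask by the method of [1]. Take distinct nonzero $\alpha_1,\alpha_2\in\mathbb F_q$, a uniform $Z\in\mathbb F_q^d$ chosen by the user, and fresh uniform pads $Z'(a)$. Set

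$$Q_n=x+\alpha_nZ,\qquad A_n(a)=f_a(Q_n)+\alpha_nZ'(a)=f_a(x)+\alpha_n\big(\nabla f_a^TZ+Z'(a)\big).\tag{1}$$

Each query is uniform, which gives user privacy. The answers are equivalent to $u$ together with independent uniform symbols, so $\mathcal L=I(\mathcal D;u\mid x)$. Length $k$ thus corresponds to $k$ downloaded symbols per server.

The first lemma shows that each distance carries $2\log R$ bits and that near-ties are rare. Put
$$\gamma^*=R^{-2}\max\Big\{1,\ \min_{i\ne j}|d_i(x)-d_j(x)|\Big\}.$$

**Lemma 1.** *Under the uniform prior, given any $x$:*

*(a) $\Pr(\gamma^*\le\gamma)=O(\sqrt\gamma)$ for all $\gamma>0$;*

*(b) if $d\ge3$, then $H(d_i(x))=2\log R+O(1)$.*

Table 1 compares the schemes. There and below,

$$k_\ell=\binom M2-\binom{\ell+1}2,\qquad L=M(R^2d+1).$$

| Scheme ($N=2$) | Communication cost | Field size | Leakage |
|---|---|---|---|
| Baseline PCR [1] | $2d+2M$ | $q>R^2d$ | $2M\log R+O(1)$ |
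| Diff-PCR [1] | $2d+2(M-1)$ | $q>2R^2d$ | $2(M-1)\log R+O(1)$ |
| Scale-PCR, $\ell=M-2$ | $2d+2(M-1)$ | $q>4L^2$ | $2(M-2)\log R+O(1)$ |
| Scale-PCR, general $\ell$ | $2d+2k_\ell$ | $q>4L^2$ | $2\ell\log R+O(1)$ |
| Scale-PCR, $\ell=0$ | $2d+M(M-1)$ | $q>4L^2$ | $O(1)$ |

*Table 1: Costs in symbols of $\mathbb F_q$, and leakage under the uniform prior for $d\ge3$. Scale-PCR symbols are about twice as long as those of [1].*

We also need a standard fact from real algebraic geometry. It combines definable choice, the monotonicity theorem and uniform finiteness [18, Chapters 3, 6 and 7].

**Fact 1.** *Let $\mathcal G\subset\mathbb R^n$ be defined by a first-order formula in $+,\cdot,<$ with real parameters. Its projection onto any coordinate axis is a union of at most $B$ points and open intervals, such that over each interval $\mathcal G$ has a $C^1$ section with monotone coordinates. The bound $B$ depends on the formula but not on the parameters.*

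## 3 Scale-PCR

**Theorem 1.** *For every $\ell\in[0:M-2]$, there is an oblivious comparison scheme of length $k_\ell$ with $N=2$ and perfect user privacy, over any prime field with $q>4L^2$. Under every prior,*
$$\mathcal L\le\ell\log(4L)+(k_\ell-\ell)\log\big(24\log(2L)\big).$$
*Under the uniform prior, $\mathcal L\le2\ell\log R+O(1)$.*

### 3.1 The Scheme

Define the scores $s_i=Md_i(x)+i$. They satisfy $1\le|\Delta_es|<L$, and the smallest one has index $\theta^*$. Call $[\ell+2]$ the *core*. The scheme uses the pairs $(1,j)$ inside the core and all pairs not contained in the core. Their number is
$$\ell+1+\binom M2-\binom{\ell+2}2=k_\ell.$$

For each such pair $e$, the servers deliver through (1) the symbol

$$u_e=\rho_e\,\Delta_es+\mu_e,\tag{2}$$

where $\rho_e$ is uniform on $[L:2L-1]$ and $\mu_e$ is uniform on $[0:L-1]$. These variables are independent, except that all core pairs share one multiplier $\rho$. Since $|u_e|<2L^2$, the user recovers $u_e$ as an integer.

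The sign of $u_e$ equals that of $\Delta_es$. For the remaining pairs $2\le i<j\le\ell+2$, the difference
$$u_{1j}-u_{1i}=\rho(s_j-s_i)+\mu_{1j}-\mu_{1i}$$
has the sign of $s_j-s_i$. The user can therefore compare any two scores and find $\theta^*$.

**Communication Cost:** The upload is $2d$ symbols and the download is $2k_\ell$ symbols.

**Computation Complexity:** Each server performs $O(Md+k_\ell)$ operations, and the user performs $O(d+k_\ell)$.

### 3.2 Database Leakage

Set aside the $\ell$ pairs $(1,3),\dots,(1,\ell+2)$. The other $k_\ell-\ell$ symbols are independent given $(x,\mathcal D)$. For each of them, let $m_e=\lfloor\log(L/|\Delta_es|)\rfloor$, and let $\omega_e$ consist of $m_e$ and the sign of $\Delta_es$.

Given $\omega_e$, the symbol $u_e$ takes at most $3L^22^{-m_e}$ values. Given $(x,\mathcal D)$, each value arises from at most $\lceil L/|\Delta_es|\rceil\le2^{m_e+2}$ of the $L^2$ choices of $(\rho_e,\mu_e)$. Hence
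$$H(u_e)-H(u_e\mid x,\mathcal D)\le H(\omega_e)+\log12.$$

Each symbol that was set aside has entropy at most $\log(4L^2)$. Because of its own $\mu_e$, it has entropy at least $\log L$ given $(x,\mathcal D)$ and all other symbols. Therefore

$$\mathcal L\le H(u)-H(u\mid x,\mathcal D)\le\ell\log(4L)+\sum_e\big(H(\omega_e)+\log12\big),$$

where the sum has $k_\ell-\ell$ terms. Each $\omega_e$ takes at most $2\log(2L)$ values, which gives the first bound.

Under the uniform prior, $|\Delta_es|\ge R^2\gamma^*$ and Lemma 1(a) give $\mathbb E\,m_e=O(1)$. A nonnegative integer variable with bounded mean has bounded entropy. This gives the second bound. ∎

## 4 The Exact Trade-Off for Comparison Schemes

**Theorem 2.** *Consider a comparison scheme of length $k$ in either of two settings:*

*(a) the scheme is oblivious, $d\ge3$, and the prior is uniform;*

*(b) the mask depends arbitrarily on $\mathcal D$, $d\ge M+5$, and the prior is the worst one.*

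*Then $k\ge M-1$. Moreover, for every $\ell\in[M-2]$,*
$$k<k_{\ell-1}\quad\Longrightarrow\quad\mathcal L\ge2\ell\log R-O(1).$$

Together with Theorem 1, this determines the whole trade-off. For $k_\ell\le k<k_{\ell-1}$, the optimal leakage is $2\ell\log R$, up to $O(1)$ in setting (a) and up to $O(\log\log R)$ in setting (b).

**Illustrative Example:** Let $M=4$. With three symbols per server, Diff-PCR leaks three distances, and the optimum is two. A fourth symbol does not change the leading term. Five symbols reduce the leakage to one distance, and six make it bounded.

The proof first shows that, whatever the mask, the decoder must compute an approximate multiple of every pairwise difference. If these $\binom M2$ numbers come from few symbols, their multipliers are linked, and the links expose the distances.

### 4.1 Every Pair Needs a Test

**Lemma 2.** *For all $p\ge2$, $T$ and $r>0$, there is $\eta>0$ with the following property. Let $h,\phi_1,\dots,\phi_T$ be affine functions on $\mathbb R^p$ with $1\le\|\nabla h\|\le3$. Take a $(p-1)$-dimensional disc of radius $r$ in $\{h=0\}\cap[0,1]^p$. Suppose that within distance $\eta$ of each point of the disc there are two points with $|h|\le\varepsilon$ at which some $\phi_a$ has different signs. Then some $\phi_a$ equals $\lambda(h+\psi)$, where $\lambda\ne0$ and $\psi$ is affine with coefficients $O(\varepsilon)$.*

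In setting (b), we use the prior with $x=0$ and
$$y_i=(R\mathbf e_i,\ \Gamma i,\ \zeta_i,\ 0,\dots,0).$$
Here $\mathbf e_i\in\mathbb R^M$, and $\Gamma$ is a large integer constant. The numbers $\|\zeta_i\|^2$ are independent and uniform on $[0:\lfloor R^2/10\rfloor]$, with $\zeta_i\in[0:R]^4$ given by Lagrange's four-square theorem.

In both settings, condition on $x$ and put $\varepsilon=R^{-2}$ and $v=\varepsilon\,(d_i(x))_{i\in[M]}$. Then $H(v\mid x)=2M\log R+O(1)$, and the tail bound of Lemma 1(a) holds. Both facts are immediate for the new prior.

We claim that for every database and mask that can occur, there are tests $P_e$ and numbers $\lambda_e\ne0$, $e\in E$, such that

$$P_e(u)=\lambda_e\big(\Delta_ev+O(\varepsilon)\big),\qquad\Big(\lambda_e\big(\Delta_e\mathbf e_i+O(\varepsilon)\big)\Big)_{e\in E}\in W\quad\text{for all }i\in[M].\tag{3}$$

Here $W\subset\mathbb R^E$ is the image of the linear part of the map $(P_e)_{e\in E}$, so $\dim W\le k$. To prove the claim, fix $e=(i,j)$.

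**Setting (a):** The mask makes $u$ an affine function of $v$, and it must work for every database. By Legendre's three-square theorem, every $v\in[0,1/4]^M$ whose entries lie in $\varepsilon(4\mathbb Z+1)$ comes from a database. Indeed, each coordinate of $x$ can be moved by up to $R/2$ in one of the two directions.

Apply Lemma 2 to the tests as functions of $v$, with $h=v_j-v_i$. Use the disc of radius $1/32$ whose center has $v_i=v_j=1/16$ and all other entries $3/16$. Within $O(\varepsilon)$ of each of its points are realizable vectors with $h=4\varepsilon$ and $h=-4\varepsilon$. They have $\theta^*=i$ and $\theta^*=j$, so some test changes sign. Evaluating and differentiating the resulting identity gives (3).

**Setting (b):** Fix the database and the mask, and consider the users $(R\xi,0,\dots,0)$ with $\xi\in[0,1]^{M+1}$. For them,
$$h=\varepsilon(d_j-d_i)=2(\xi_i-\xi_j)-\frac{2\Gamma(j-i)}{R}\,\xi_{M+1}+\Delta_ev.$$
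Use the disc of radius $1/20$ in $\{h=0\}$ whose center has $\xi_i+\xi_j=3/2$, $\xi_{M+1}=1/2$ and all other entries $1/4$. Near this disc, $y_i$ and $y_j$ are the two closest samples.

Rounding a point of the disc to an integer user gives $|d_j-d_i|\le3R$. Changing coordinate $M+1$ by $O(R/\Gamma)$ then reaches two users at which $d_j-d_i$ has opposite signs and size $O(\Gamma)$. For large $\Gamma$, Lemma 2 thus applies to the tests as functions of $\xi$, with $O(\varepsilon)$ in place of $\varepsilon$. Evaluating at $\xi=0$, and differentiating along $-\mathbf e_1/2,\dots,-\mathbf e_M/2$, gives (3).

The vectors $\Delta\mathbf e_i$ span a space of dimension $M-1$. Hence (3) already gives $k\ge M-1$.

### 4.2 Database Leakage

Suppose that all $|\Delta_ev|\ge\gamma$, where $C_0\varepsilon\le\gamma\le1$ and $C_0$ is a large constant. Then every $P_e(u)\ne0$. Divide coordinate $e$ of $W$ by $P_e(u)$, and call the resulting subspace $W_u$. The unknown multipliers in (3) cancel, leaving

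$$\operatorname{dist}\!\left(\frac{\Delta\mathbf e_i}{\Delta v},\,W_u\right)=O(\varepsilon\gamma^{-2}),\qquad i\in[M].\tag{4}$$

The subspace $W_u$ depends only on $u$ and the list $(P_e)_{e\in E}$. The next lemma shows that few vectors $v$ are compatible with it.

**Lemma 3.** *Let $\dim W_u<\binom M2-\binom\ell2$ and $0<\gamma\le1$. The number of $v\in\varepsilon\mathbb Z^M\cap[0,d]^M$ that have all $|\Delta_ev|\ge\gamma$ and satisfy (4) is $O(\gamma^{-3M}\varepsilon^{-(M-\ell)})$.*

Let $m\ge0$ be the least integer with $\gamma:=2^{-m}\le\gamma^*$. It has bounded mean, and hence bounded entropy. The list of tests takes at most $T^{|E|}$ values.

Given $x$, $u$, $m$ and this list, Lemma 3 bounds the number of candidates for $v$. If $\gamma<C_0\varepsilon$, the same bound holds because there are only $O(\varepsilon^{-M})$ vectors in total. Therefore
$$H(v\mid x,u)\le2(M-\ell)\log R+3M\,\mathbb E\,m+O(1).$$
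It follows that $\mathcal L\ge I(v;u\mid x)\ge2\ell\log R-O(1)$. This proves Theorem 2. ∎

## 5 Arithmetic Schemes

More servers can deliver masks of higher degree, and a decoder can multiply symbols. We now show that the quadratic cost survives both changes, when it is measured by total degree. For affine masks, the total degree is the number of symbols per server in (1).

**Theorem 3.** *Let $d\ge8$, and let $t$ be the largest integer with $\binom t2\le k$. For every arithmetic scheme of degree $k$, there is a prior under which*
$$\mathcal L\ge\big(2(M-t)-o(1)\big)\log R.$$

Baseline PCR never leaks more than $2M\log R+O(1)$. By Theorems 1 and 3, removing a fixed positive fraction of this leading term therefore takes degree $\Theta(M^2)$.

**Theorem 4.** *Let $F_1=M-1$, $F_2=3M-6$, and $F_d=\binom M2$ for $d\ge3$. Under the uniform prior, there is a two-server arithmetic scheme of degree $F_d$ with $\mathcal L=O(1)$. Every arithmetic scheme of smaller degree has $\mathcal L=\Omega(\log R)$.*

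We need two lemmas. Given points in $\mathbb R^d$, the *facet* of a pair is the set of locations that are equidistant from the pair and strictly farther from all other points. The pair is *adjacent* if its facet meets $(0,1)^d$. The first lemma is classical; see [19] for $d=3$.

**Lemma 4.** *There are $y_1^0,\dots,y_M^0\in(0,1)^d$ with $F_d$ adjacent pairs, distinct first coordinates and distinct bisecting hyperplanes.*

The second lemma converts moving facets into leakage. Call a set *$k$-determining* if no nonzero polynomial of degree at most $k$ vanishes on it.

**Lemma 5.** *Fix $k$ and points $\xi_1,\dots,\xi_J\in(0,1)^p$, where $p\le d$. There is $\eta>0$ with the following property.*

*Let $x$ be uniform on $[0:R]^p$, padded with zeros, and independent of $\mathcal D$. Let $\tau$ be a function of $\mathcal D$ that is uniform on a box in $\mathbb Z^m$ with sides $\Theta(R)$. Let $\ell\in[m]$ and nonzero $c_1,\dots,c_J\in\mathbb R^m$ be independent of $R$. Assume:*

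1. *For every $S\subset[m]$ with $|S|<\ell$, the set $\{\xi_j:c_j\text{ is zero on }S\}$ is $k$-determining.*
2. *There are integer points $a_j$ and a coordinate vector $\mathbf e$ such that, for every possible $\mathcal D$ and every $j$, the point $a_j+(c_j^T\tau)\mathbf e$ lies within $\eta R$ of $R\xi_j$. Within $O(1)$ of this point, the line $a_j+\mathbb Z\mathbf e$ contains two users with different values of $\theta^*$.*

*Then every arithmetic scheme of degree $k$ has $I(\tau;u\mid x)\ge(\ell-o(1))\log R$. The $o(1)$ term is uniform over priors that satisfy these assumptions with the same implied constants.*

In each application, the $\xi_j$ consist of one grid of $(k+1)^{p-1}$ points inside each facet. A polynomial of degree at most $k$ that vanishes on such a grid vanishes on the whole hyperplane. Hence the grids of any $k+1$ facets together form a $k$-determining set.

### 5.1 The Degree Needed for Bounded Leakage

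**Achievability:** For $d\ge3$, use Scale-PCR with $\ell=0$.

For $d\le2$, consider the full-dimensional cells $\{x\in\mathbb R^d:s_i(x)\le s_j(x)\ \forall j\}$. Join two cells if they share a face of dimension $d-1$. This graph is a path for $d=1$ and is planar for $d=2$, so it has at most $F_d$ edges.

The servers send the name of the graph as a constant symbol, which has degree zero. They send (2), with independent multipliers, for the edges only, and pad with zeros. Each cell is cut out by the inequalities of its neighbors, and integer users have no ties. Thus $\theta^*$ is the unique vertex whose score is below those of all its neighbors.

The graph has $O(1)$ entropy, and the other symbols are a subset of those of Scale-PCR with $\ell=0$. Hence $\mathcal L=O(1)$.

**Converse:** Let $k<F_d$. Take the configuration of Lemma 4 and the grids on its facets, with $p=d$. Let $\tau$ be the first coordinate of $y_1$, and let $\mathcal D^\circ=(y_i-\tau\mathbf e_1)_{i\in[M]}$.

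For a small constant $\eta'>0$, let $\mathcal U$ be the event that every coordinate of $(\tau,\mathcal D^\circ)$ is within $\eta'R$ of its value for the configuration $(Ry_i^0)_i$. Then $\Pr(\mathcal U)=\Omega(1)$. Given $\mathcal U$ and $\mathcal D^\circ$, the variable $\tau$ is uniform on an interval of length $\Theta(R)$.

Draw the line parallel to $\mathbf e_1$ through the integer point nearest to $R\xi_j$. Changing $\tau$ translates the whole database. The relevant bisector therefore crosses this line at $a_j+\tau\mathbf e_1+O(1)$, where $a_j$ depends only on $\mathcal D^\circ$. For small $\eta'$, the crossing is within $\eta R/2$ of $R\xi_j$, and $\theta^*$ changes there.

Lemma 5 applies with $m=\ell=c_j=1$. Consequently,
$$\mathcal L\ge\Pr(\mathcal U)\,I(\tau;u\mid x,\mathcal D^\circ,\mathcal U)=\Omega(\log R).$$
This proves Theorem 4. ∎

### 5.2 Database Leakage at Smaller Degrees

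We may assume $\ell:=M-t\ge1$. Take the three-dimensional configuration of Lemma 4, in which all pairs are adjacent. Put $p=4$, and choose a grid inside the product of each facet with $(0,1)$. Let $x$ be uniform on $[0:R]^4$, padded with zeros, and set

$$y_i=(\lfloor Ry_i^0\rfloor,\ \Gamma i,\ \zeta_i,\ 0,\dots,0),\qquad\zeta_i\in[0:R]^4,\qquad\|\zeta_i\|^2=R\beta_i+\beta_i'.$$

The $\beta_i$ are uniform on $[0:\lfloor\eta'R\rfloor]$, the $\beta_i'$ are uniform on $[0:R-1]$, and all are independent. The constant $\eta'$ is small and the integer constant $\Gamma$ is large. We apply Lemma 5 twice. Below, $\xi_j$ belongs to the pair $(i,i')$.

**Coarse part:** Take $\tau=\beta$, and the line parallel to $\mathbf e_1$ through the integer point nearest to $R\xi_j$. On this line, $d_i-d_{i'}$ vanishes at first coordinate
$$\text{const}+\frac{\beta_i-\beta_{i'}}{2\big(y_i^0(1)-y_{i'}^0(1)\big)}+O(1),$$
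where the first term does not depend on $(\beta,\beta')$. This zero is within $O(\eta'R)+O(\Gamma)$ of $R\xi_j$.

**Fine part:** Condition on $\beta$ and take $\tau=\beta'$. On the previous line, choose the integer point nearest to the zero obtained for $\beta'=0$. At this point, $|d_i-d_{i'}|\le2R$ for every $\beta'$. Moving from it along $\mathbf e_4$, we reach a zero after the displacement
$$\text{const}+\frac{\beta_i'-\beta_{i'}'}{2\Gamma(i-i')},$$
whose size is at most $R/\Gamma$.

In both parts, for small $\eta'$ and large $\Gamma$, the zeros lie within $\eta R/2$ of $R\xi_j$, and all other samples are strictly farther away there. This gives assumption 2.

In both parts, $c_j$ is a nonzero multiple of $\mathbf e_i-\mathbf e_{i'}$. A set $S$ with $|S|<\ell$ misses at least $\binom{t+1}2>k$ pairs. This gives assumption 1. Hence
$$\mathcal L\ge I(\beta;u\mid x)+I(\beta';u\mid x,\beta)\ge(2\ell-o(1))\log R.$$
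This proves Theorem 3. ∎

## 6 Conclusion

We determined the high-precision trade-off between download and database leakage for PCR with affine masks and linear comparisons. Leaking $\ell$ distances takes exactly $\binom M2-\binom{\ell+1}2$ symbols per server. For general arithmetic schemes, bounded leakage takes one unit of degree for each facet of the most complex Voronoi diagram.

For that wider class, the intermediate trade-off is not fully determined. For $d\ge8$, hiding $t\ge2$ distances in the worst case takes degree between $\binom t2$ and $(t-1)M-\binom t2$. These bounds coincide at $t=M$ and have the same order when $t=\Omega(M)$. Closing the gap for small $t$ remains open.

## A Appendix

### A.1 Proof of Lemma 1

(a) Fix $y_j$ and all but the first coordinate of $y_i$. The event $|d_i(x)-d_j(x)|\le\gamma R^2$ confines $(y_i(1)-x(1))^2$ to an interval of length $2\gamma R^2$. It thus has probability $O(\sqrt\gamma+1/R)$. Take a union bound, and note that $\gamma^*\le\gamma$ is impossible for $\gamma<R^{-2}$.

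(b) The upper bound follows from $d_i(x)\in[0:R^2d]$. Entropy is at least collision entropy, so it suffices to show that $O(R^{2d-2})$ pairs $y,y'$ are equidistant from $x$. Such a pair gives orthogonal vectors $a=y-y'$ and $b=y+y'-2x$ in $[-2R:2R]^d$. The case $a=0$ contributes $O(R^d)$.

Otherwise, by symmetry, let $|a_1|=m=\max_c|a_c|$ and $g=\gcd(m,a_2,a_3)$. There are $O(m^{d-1}/g^2)$ such vectors $a$. Given $a$ and $b_4,\dots,b_d$, the congruence $a^Tb\equiv0\pmod m$ has at most $mg$ solutions $(b_2,b_3)$ modulo $m$. Each has $O(R^2/m^2)$ lifts, and $b_1$ is then determined. The total is
$$O\Big(R^{d-1}\sum_{g\ge1}\ \sum_{m\le R,\ g\mid m}\frac{m^{d-2}}g\Big)=O\Big(R^{2d-2}\sum_{g\ge1}g^{-2}\Big)=O(R^{2d-2}).\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Place a cubical grid of $(T+1)^{p-1}$ points in the disc, with spacing depending only on $p,T,r$. Within $\eta$ of each grid point, some nonconstant $\phi_a$ has a zero with $|h|\le\varepsilon$.

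One index $a$ serves more than $(T+1)^{p-2}$ grid points. A proper affine subspace of $\{h=0\}$ contains at most $(T+1)^{p-2}$ grid points, so $p$ of the served points are affinely independent. Let $z_1,\dots,z_p$ be the corresponding zeros. For small $\eta$, their projections onto $\{h=0\}$ span a simplex whose volume is bounded below.

Let $\psi$ be the affine function that is constant along $\nabla h$ and satisfies $\psi(z_b)=-h(z_b)$ for all $b\in[p]$. By Cramer's rule, its coefficients are $O(\varepsilon)$. The nonconstant affine functions $\phi_a$ and $h+\psi$ vanish at the same $p$ affinely independent points, so they are proportional. ∎

### A.3 Proof of Lemma 3

**Step 1: A dimension count.** Let $U\subset\mathbb R^M$ be a subspace of dimension $M-\ell+1$. We claim that

$$\dim\operatorname{span}\{\Delta z\circ\Delta\mathbf e_i:z\in U,\ i\in[M]\}\ge\binom M2-\binom\ell2.\tag{5}$$

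To $\omega\in\mathbb R^E$, associate the stress matrix $\boldsymbol\Omega=\sum_{i<j}\omega_{ij}(\mathbf e_j-\mathbf e_i)(\mathbf e_j-\mathbf e_i)^T$. This map is injective. The vector $\omega$ is orthogonal to the span in (5) exactly when $\boldsymbol\Omega U=0$. Symmetric matrices that annihilate $U$ form a space of dimension $\binom\ell2$, which proves (5).

For a subspace $W'\subset\mathbb R^E$ of dimension less than the right side of (5), define the quadratic form
$$\Phi(z)=\sum_i\operatorname{dist}(\Delta z\circ\Delta\mathbf e_i,W')^2.$$
By (5), it does not vanish identically on any $U$. By compactness of the Grassmannians, its maximum on the unit sphere of $U$ is at least a constant $c^2>0$, independent of $U$ and $W'$. Thus $\Phi$ has at least $\ell$ eigenvalues of size at least $c^2$. So there is an orthogonal projection $\Pi$ of rank $\ell$ with

$$\sqrt{\Phi(z)}\ge c\|\Pi z\|\quad\text{for all }z.\tag{6}$$

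**Step 2: Counting.** Let $c'>0$ be a small constant. Cover the set to be counted by $O(\gamma^{-M})$ balls of radius $c'\gamma$ centered in the set. For the ball centered at $v^0$, use (6) with $W'=\Delta v^0\circ\Delta v^0\circ W_u$.

Let $v,v'$ be two counted points in this ball, and put $z=v'-v$. Subtracting their instances of (4) shows that
$$\Delta z\circ\Delta\mathbf e_i\circ\frac{\Delta v^0\circ\Delta v^0}{\Delta v\circ\Delta v'}$$
is within $O(\varepsilon\gamma^{-2})$ of $W'$. Each entry of the last factor is $1+O(c')$. By (6), $\|\Pi z\|\le O(\varepsilon\gamma^{-2})+O(c')\|z\|$. For small $c'$, this gives
$$\|z\|\le2\|z-\Pi z\|+O(\varepsilon\gamma^{-2}).$$

Project the ball onto $\ker\Pi$, and cover the image by $O(\varepsilon^{-(M-\ell)})$ cubes of side $\varepsilon$. The counted points above one cube have diameter $O(\varepsilon\gamma^{-2})$, so there are $O(\gamma^{-2M})$ of them. Multiplying the three counts proves the lemma. ∎

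### A.4 Proof of Lemma 4

For $d=1$, take distinct points. For $d=2$, take generic points with a triangular convex hull. Their Delaunay triangulation has $3M-6$ edges.

For $d\ge3$, take the points $(i,i^2,i^3)$, padded with zeros. Every polynomial $z^6+z^4+(\text{terms of degree at most }3)$ equals $\|(z,z^2,z^3)-c\|^2$ plus a constant, for some $c\in\mathbb R^3$. One such polynomial is
$$(z-i)^2(z-j)^2\big((z+i+j)^2+1+2i^2+2ij+2j^2\big).$$
It is nonnegative and vanishes only at $i$ and $j$. Its center $c$ therefore lies in the facet of $(i,j)$.

Finally, scale and translate so that the samples and one point of each facet lie in $(0,1)^d$. Adjacency survives small perturbations, and a generic perturbation gives the two distinctness conditions. ∎

### A.5 Proof of Lemma 5

Write $\|G\|_\infty$ for the supremum of $|G|$ on the real cube $[0,R]^p$. We begin with two facts about polynomials, both obtained by rescaling to the unit cube.

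First, choose $\eta$ so small that any points $x_j$ within $2\eta R$ of $R\xi_j$ lie in the cube and satisfy

$$\|G\|_\infty\le C\sum_{j\in\mathcal J}G(x_j).\tag{7}$$

Here $\{\xi_j\}_{j\in\mathcal J}$ is any $k$-determining subset, and $G$ is any sum of squares of polynomials of degree at most $k$. For one square, this follows from equivalence of norms and continuity. The general case follows by summing.

Second, for every $\gamma>0$ there is $c_\gamma>0$ such that, for large $R$, every polynomial $G$ of degree at most $2k$ satisfies

$$|G(x)|\ge c_\gamma\|G\|_\infty\quad\text{for all but a fraction }\gamma\text{ of }x\in[0:R]^p.\tag{8}$$

Otherwise, a limit of normalized counterexamples would be a nonzero polynomial whose zero set has positive measure.

**Step 1: Locating the decision boundaries.** For a given $R$, only finitely many masks occur. For a test $P$ and a mask $f$, consider the restrictions
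$$\sigma\mapsto P\big(a_j+\sigma\mathbf e,\ f(a_j+\sigma\mathbf e)\big).$$
Choose $\nu>0$ smaller than every nonzero value of $|P(x,f(x))|$ at users $x$. Choose it also so that $\pm\nu$ is not a critical value of any nonconstant restriction. Replace each test $P$ by the two tests $P\pm\nu$.

If $P$ had different signs at two users, one of the new tests has strictly opposite signs there. By assumption 2, for each $(\mathcal D,f)$ and each $j$ we can thus choose a test $P_j$ whose restriction has a *simple* root $\sigma_j$ with

$$r_j:=\sigma_j-c_j^T\tau\in[-C_1,C_1],\tag{9}$$

where $C_1$ is a constant. These choices do not depend on $x$.

Put $x_j=a_j+\sigma_j\mathbf e$. Let $n_j\in\mathbb R^K$ be $-\nabla_uP_j(x_j,f(x_j))$ divided by the derivative of the restriction at $\sigma_j$. If $f$ and the root $\sigma_j$ vary differentiably, implicit differentiation gives

$$\dot\sigma_j=n_j^T\dot f(x_j).\tag{10}$$

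**Step 2: Most users are rigid.** Let $\mathcal F$ be the space of real polynomial maps $g=(g_1,\dots,g_K)$ on $\mathbb R^p$ with $\deg g_a\le\delta_a$. For $g\in\mathcal F$ and $z\in\mathbb R^m$, put
$$\mathcal E(g,z)=\sum_j\big(n_j^Tg(x_j)-c_j^Tz\big)^2.$$
Call $x$ *$(S,\kappa)$-rigid* if $\mathcal E(g,z)\ge\kappa\|z\|^2$ whenever $g(x)=0$ and $z$ is supported on $S$.

We claim that for every $\gamma>0$ there is $\kappa>0$ such that, whatever the $n_j$ and $x_j$ are, some $S$ of size $\ell$ makes all but a fraction $\gamma$ of the users $(S,\kappa)$-rigid.

For $0<\lambda\le1$, let $\mathcal E_\lambda=\mathcal E+\lambda(\|g\|^2+\|z\|^2)$, where $\|g\|$ is the Euclidean norm of the coefficients. This form is positive definite. The space $\{g\in\mathcal F:g(x)=0\}$ has the basis
$$(X^\alpha-x^\alpha)\mathbf e_a,\qquad a\in[K],\quad0<|\alpha|\le\delta_a,$$
where $X$ is the variable and $\alpha$ is a multi-index. Let $G_S(x)>0$ be the Gram determinant, under $\mathcal E_\lambda$, of this basis together with the unit vectors of $\mathbb R^S$.

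Write $\mathcal E_\lambda$ as a sum of squares of linear forms. By Cauchy–Binet, $G_S$ is a sum of squares of minors. Expand a minor multilinearly in its columns. A nonzero term uses each constant map $\mathbf e_a$ at most once, so the minor has degree at most $\sum_a\delta_a=k$ in $x$. Thus (7) and (8) apply to $G_S$.

For $i\notin S$, the Schur complement formula gives
$$\frac{G_{S\cup\{i\}}(x)}{G_S(x)}=\min\big\{\mathcal E_\lambda(g,z):g(x)=0,\ z_i=1,\ \operatorname{supp}z\subset S\cup\{i\}\big\}.$$
Suppose that $c_j$ is zero on $S$, and choose $i$ with $c_j(i)\ne0$. At $x=x_j$, the $j$th term of $\mathcal E$ alone shows that this minimum is at least $c_j(i)^2$. For $|S|<\ell$, assumption 1 and (7) therefore give
$$\|G_S\|_\infty\le C'\max_{i\notin S}\|G_{S\cup\{i\}}\|_\infty.$$

Starting from $S=\emptyset$, we obtain a set $S$ of size $\ell$ with $\|G_S\|_\infty\ge c\|G_\emptyset\|_\infty$, for a constant $c>0$. By (8), $G_S(x)/G_\emptyset(x)\ge cc_\gamma$ for all but a fraction $\gamma$ of the users.

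This ratio is the determinant of the quadratic form $z\mapsto\min_{g(x)=0}\mathcal E_\lambda(g,z)$ on $\mathbb R^S$. Taking $g=0$ shows that its eigenvalues are bounded above. Its least eigenvalue is therefore at least some $\kappa>0$.

No constant depends on $\lambda$ or on the $n_j$. Let $\lambda\to0$ along a sequence on which $S$ and the finite set of good users stay the same. This proves the claim.

**Step 3: A rigid user learns $\ell$ coordinates.** Fix $x$, $u$, the tests $P_j$, the set $S$, and the coordinates of $\tau$ outside $S$. Let $\mathcal G$ consist of all real triples $(\tau_S,f,r)$, with $f\in\mathcal F$ and $r\in[-C_1,C_1]^J$, such that:

- $f(x)=u$;
- each $\sigma_j=c_j^T\tau+r_j$ is a simple root of the restriction of $P_j$;
- $x$ is $(S,\kappa)$-rigid for the resulting $x_j$ and $n_j$.

This set is defined by one of finitely many fixed formulas with real parameters, so Fact 1 applies. For $i\in S$, consider one of the sections over an interval of the $\tau_i$-axis. Along it, $\dot\tau_i=1$ and $\dot f(x)=0$. By (9), (10) and rigidity,
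$$\sum_j\dot r_j^2=\mathcal E(\dot f,\dot\tau)\ge\kappa.$$
Each $r_j$ is monotone and stays in $[-C_1,C_1]$, so the interval has length at most $2C_1J/\sqrt\kappa$. Hence $\tau_S$ takes only $O_\gamma(1)$ integer values on $\mathcal G$.

**Step 4: Entropy.** Reveal to the user the tests $P_j$, the set $S$, and whether $x$ is rigid. This costs $O(1)$ bits. Since $x$ is independent of $(\mathcal D,f)$, it is rigid with probability at least $1-\gamma$. In that case, Step 3 leaves $O_\gamma(R^{m-\ell})$ candidates for $\tau$. Otherwise, there are $O(R^m)$. Therefore
$$H(\tau\mid x,u)\le(m-\ell+\gamma\ell)\log R+O_\gamma(1).$$
Since $H(\tau\mid x)=m\log R+O(1)$ and $\gamma$ is arbitrary, the lemma follows. ∎
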